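# A Short Proof that BDeu Minimizes Class Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the main theorem of Sugahara, Kato, Cussens and Ueno (2026): for a fixed variable-order, the structure with the highest BDeu score is asymptotically an I-map with the fewest class variable parameters. The proof expands the score around the true distribution by means of one estimate for a binomial count. It needs no consistency theorem, no likelihood-ratio asymptotics and no calculus of conditional independence. The same expansion proves their theorem on the penalized score in a few lines, for arbitrary distributions. It also shows that strict positivity, which their proof uses tacitly, cannot be dropped from the main theorem.

**Keywords:** Bayesian networks; classification; structure learning; marginal likelihood; consistency

## 1 Introduction

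A Bayesian network classifier predicts from only some of its parameters, namely those of the class variable and its children. A good structure should represent the true distribution while keeping the *number of class variable parameters (NCP)* small.

Friedman et al. (1997) introduced augmented naive Bayes classifiers, and Sugahara and Ueno (2021) learned them exactly with the BDeu score. However, these classifiers make every feature a child of the class variable, which can inflate NCP. Sugahara et al. (2024, 2026) therefore proposed to minimize NCP itself. Their method rests on Theorem 1 of the 2026 paper, which says that maximizing BDeu for a fixed variable-order asymptotically minimizes NCP among the I-maps with that order. Their Theorem 4 gives a similar guarantee for a penalized score.

The published proof of Theorem 1 delegates its statistical content to the consistency of BDeu (Chickering, 2002), which in turn rests on the theory of curved exponential families (Haughton, 1988; Geiger et al., 2001). Stirling's formula offers a more elementary route (Ueno, 2010; Suzuki, 2017; Zhang et al., 2026). Nevertheless, those expansions have empirical entropies as their leading terms. These terms differ from one I-map to another, so a second argument must control the difference.

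This note instead expands each gamma function around the *expected* value of its count. All I-maps then have exactly the same leading term. The resulting proof has three advantages.

1. Its analytic tools are Stirling's formula, the law of large numbers and elementary inequalities.
2. Its combinatorial part only asks on which arguments a function depends.
3. One expansion proves both theorems and shows what happens when some probabilities vanish.

## 2 Background

This section fixes the notation and recalls the definitions used by Sugahara et al. (2026).

### 2.1 Bayesian networks

Let $P$ be the true distribution of $\mathbf V=\{X_0,\dots,X_n\}$, where $X_i$ has $r_i\ge2$ states. We call $P$ *strictly positive* if every configuration of $\mathbf V$ has positive probability. The dataset $D=(\boldsymbol x_1,\dots,\boldsymbol x_N)$ consists of independent draws from $P$. All limits are taken as $N\to\infty$, and $O_p(1)$ denotes a term that is bounded in probability.

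Consider a directed acyclic graph (DAG) $G$ on $\mathbf V$. Let $\Pi_i$ be the parent set of $X_i$, and let $q_i$ be the number of its configurations. The number of free parameters is $\dim(G)=\sum_i(r_i-1)q_i$. Let $N_{ijk}$ count the draws with $\Pi_i=j$ and $X_i=k$, and put $N_{ij}=\sum_kN_{ijk}$. For a fixed equivalent sample size $N'>0$, put $a_i=N'/(r_iq_i)$. The BDeu score (Buntine, 1991; Heckerman et al., 1995) is

$$
\mathrm{BDeu}(G,D)=\prod_{i=0}^n\prod_{j=1}^{q_i}\left[\frac{\Gamma(r_ia_i)}{\Gamma(r_ia_i+N_{ij})}\prod_{k=1}^{r_i}\frac{\Gamma(a_i+N_{ijk})}{\Gamma(a_i)}\right].\tag{1}
$$

Write $p_{ij}=P(\Pi_i=j)$ and $\theta_{ijk}=P(X_i=k\mid\Pi_i=j)$, with $\theta_{ijk}=1/r_i$ if $p_{ij}=0$. Filling the tables of $G$ with these true conditional probabilities gives the distribution

$$
P_G(\boldsymbol x)=\prod_{i=0}^nP(x_i\mid x_{\Pi_i}),
$$

which is positive wherever $P$ is.

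**Definition 1 (I-map).** *A DAG is an I-map if each of its d-separations is a conditional independence of $P$.*

We use this definition only in its standard equivalent form. For any $P$, a DAG is an I-map exactly when $P$ factorizes according to it (Lauritzen, 1996, Theorem 3.27), that is,

$$
G\text{ is an I-map}\iff P_G=P.\tag{2}
$$

**Definition 2 (Variable-order).** *A variable-order $\sigma$ is a linear order on $\mathbf V$. The set of predecessors of $X_i$ is written $\mathbf{Pre}_i$. A DAG is consistent with $\sigma$ if $\Pi_i\subseteq\mathbf{Pre}_i$ for all $i$.*

### 2.2 Bayesian network classifiers

The class variable is $X_0$, and

$$
\mathrm{NCP}(G)=\sum_{i\,:\;i=0\text{ or }X_0\in\Pi_i}(r_i-1)q_i .
$$

Adding an edge strictly increases $\dim(G)$ and never decreases $\mathrm{NCP}(G)$.

**Definition 3 (CRDAG and BNOC structure).** *A class-rooted DAG (CRDAG) is a DAG with $\Pi_0=\emptyset$. A Bayesian network optimal classifier (BNOC) structure is an I-map CRDAG whose NCP is least among all I-map CRDAGs.*

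## 3 Asymptotic Minimization of NCP

This section states Theorem 1 and Corollary 1 of Sugahara et al. (2026). For each variable-order $\sigma$, let $\widehat G_\sigma$ be any maximizer of BDeu among the DAGs consistent with $\sigma$. Among the I-maps consistent with $\sigma$, let $\mathcal G_\sigma^{\min}$ be the set of those with least NCP.

**Theorem 1.** *If $P$ is strictly positive, then $\Pr(\widehat G_\sigma\in\mathcal G^{\min}_\sigma)\to1$ for every variable-order $\sigma$.*

The order need not begin with $X_0$, and $P$ need not be faithful to any DAG.

**Corollary 1.** *Let $P$ be strictly positive, and let $\sigma'$ minimize $\mathrm{NCP}(\widehat G_\sigma)$ over the variable-orders that begin with $X_0$. Then $\widehat G_{\sigma'}$ is a BNOC structure with probability tending to one.*

Sugahara et al. do not list positivity as a hypothesis. Their proof relies on it through the consistency of BDeu and through the intersection property of conditional independence, which Pearl (1988) gives for strictly positive distributions. We state it because the results are false without it.

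**Proposition 1.** *For every $N'>0$, Theorem 1 and Corollary 1 fail if strict positivity is omitted. Theorem 1 also fails if strict positivity is replaced by the intersection property.*

The counterexamples exploit the tendency of BDeu to add superfluous edges on degenerate data, which was observed by Kayaalp and Cooper (2002) and analyzed by Suzuki (2017). Appendix A contains the three proofs.

## 4 BDeu with an NCP Penalty

For their integer programming method, Sugahara et al. (2026) use the score

$$
S_c(G,D)=\log\mathrm{BDeu}(G,D)-c\,\mathrm{NCP}(G)\log N .
$$

Their Theorem 4 asserts that the conclusion below holds for some $c>0$. Their argument requires every count $N_{ijk}$ to be positive with probability tending to one. The following version covers all distributions.

**Theorem 2.** *Let $P$ be arbitrary, let $G^*$ be a BNOC structure, and let $c>\frac12\dim(G^*)+(n+1)N'$. Then, for every CRDAG $G$ that is not a BNOC structure,*

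$$
\Pr\big(S_c(G^*,D)>S_c(G,D)\big)\to1 .
$$

*If $P$ is strictly positive, it suffices that $c>\frac12(\dim(G^*)-d_{\min})$, where $d_{\min}$ is the least dimension of an I-map CRDAG.*

The second range includes the constant in their Equation (31). The proof is in Appendix A.

## 5 Comparison with Earlier Proofs

The simplest earlier route to Theorem 1 that we know has three parts. The first is the expansion

$$
\log\mathrm{BDeu}(G,D)=-N\sum_i\widehat H(X_i\mid\Pi_i)-\tfrac12\dim(G)\log N+O_p(1),
$$

where $\widehat H$ is empirical conditional entropy. Zhang et al. (2026, Lemma S.5) derive it directly from Stirling's formula for strictly positive distributions. They also allow counts obtained from an estimated distribution, which we do not treat. The second part bounds the entropy difference between nested I-maps, by the theorem of Wilks (1938) or by a second-order estimate of conditional mutual information. The third is the uniqueness of the minimal I-map for a given order (Pearl, 1988). Table 1 compares the proofs.

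| Step | Sugahara et al. (2026) | Route through empirical entropies | This note |
|---|---|---|---|
| Expand the score | Inside the cited consistency theorem | Stirling's formula at the observed counts | Stirling's formula, recentered at the expected counts |
| Compare the fit of two I-maps | Inside the cited consistency theorem | Asymptotics of a likelihood ratio or of conditional mutual information | Identical terms cancel |
| Find the least I-map | Local consistency, intersection, decomposition and d-separation | Uniqueness theorem based on intersection | Change one argument at a time |

Table 1: Ingredients of three proofs of Theorem 1.

The recentering costs one line, the scalar inequality (3) below, which replaces the entire second part.

Several ingredients are classical. Inequality (3) is the usual bound of Kullback–Leibler divergence by chi-square divergence, applied to one cell. Expanding a marginal likelihood around the true distribution is familiar from Clarke and Barron (1990) and Watanabe (2009), who work in far more general settings. The least I-map is the boundary DAG of Pearl (1988). What this note adds is the cell-by-cell argument that proves both theorems without those general results and that also handles zero probabilities.

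## 6 Conclusions

One estimate for a binomial count gives an expansion of BDeu for every DAG and every distribution. From it we obtained (1) the main theorem of Sugahara et al. (2026) and its corollary, (2) their theorem on the penalized score for arbitrary distributions, and (3) counterexamples to the main theorem when positivity fails.

The penalty constant that we give for arbitrary distributions is conservative. Choosing it well for finite samples is left to future work.

## Appendix A.

Two lemmas come first, followed by the proofs of the results in Sections 3 and 4.

**Lemma 1.** *Fix $a>0$ and $0<p\le1$. If $M$ is binomial with parameters $N$ and $p$, then*

$$
\log\Gamma(a+M)=M\log(Np)-Np+\left(a-\tfrac12\right)\log N+O_p(1).
$$

**Proof** Since $M/N\to p$ in probability, we may assume $M\ge1$, and $\log M=\log N+O_p(1)$. Stirling's formula therefore gives

$$
\log\Gamma(a+M)=M\log M-M+\left(a-\tfrac12\right)\log N+O_p(1).
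$$

Put $\mu=Np$. Applying $1-1/t\le\log t\le t-1$ at $t=M/\mu$ gives

$$
0\le(M\log M-M)-(M\log\mu-\mu)\le\frac{(M-\mu)^2}{\mu}.\tag{3}
$$

The right side has expectation $1-p$, so it is $O_p(1)$ by Markov's inequality. ■

For a DAG $G$, let $s_{ij}$ be the number of states $k$ with $\theta_{ijk}>0$, and define

$$
\lambda(G)=\sum_{(i,j)\,:\;p_{ij}>0}\left[\frac{s_{ij}-1}{2}+(r_i-s_{ij})\,a_i\right].\tag{4}
$$

If $P$ is strictly positive, this is simply $\lambda(G)=\frac12\dim(G)$.

**Lemma 2.** *For every $P$ and every DAG $G$,*

$$
\log\mathrm{BDeu}(G,D)=\sum_{d=1}^N\log P_G(\boldsymbol x_d)-\lambda(G)\log N+O_p(1).\tag{5}
$$

*Consequently, if $H$ is an I-map and $\Delta=\log\mathrm{BDeu}(H,D)-\log\mathrm{BDeu}(G,D)$, then the following hold.*

*(a) If $G$ is an I-map, then $\Delta=(\lambda(G)-\lambda(H))\log N+O_p(1)$.*

*(b) Otherwise, $\Delta/N$ converges in probability to a positive constant.*

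**Proof** An event of probability zero has count zero almost surely, so it contributes a factor $1$ to (1). Fix $(i,j)$ with $p_{ij}>0$. Apply Lemma 1 to $N_{ij}$, whose mean is $Np_{ij}$, and to the $s_{ij}$ counts $N_{ijk}$ whose means $Np_{ij}\theta_{ijk}$ are positive. The terms containing $\log(Np_{ij})$ cancel because $\sum_kN_{ijk}=N_{ij}$. The means cancel because $\sum_k\theta_{ijk}=1$. The logarithm of the bracket in (1) is therefore

$$
\sum_{k\,:\;\theta_{ijk}>0}N_{ijk}\log\theta_{ijk}+\Big[s_{ij}\big(a_i-\tfrac12\big)-\big(r_ia_i-\tfrac12\big)\Big]\log N+O_p(1).
$$

Summing over $(i,j)$ gives (5).

By (2), $P_H=P$. In case (a) we also have $P_G=P$, so the sums over $d$ cancel. In case (b) we have $P_G\ne P$, and the law of large numbers gives $\Delta/N\to E_P\log(P/P_G)$. This limit is the Kullback–Leibler divergence between two distinct distributions, so it is positive. ■

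**Theorem 1.** *If $P$ is strictly positive, then $\Pr(\widehat G_\sigma\in\mathcal G^{\min}_\sigma)\to1$ for every variable-order $\sigma$.*

**Proof** By positivity, the function $f_i=P(x_i\mid x_{\mathbf{Pre}_i})$ is defined for all values of its arguments. Let $H$ be the DAG in which $Y\in\mathbf{Pre}_i$ is a parent of $X_i$ exactly when changing the value of $Y$ alone can change $f_i$. We claim that, for $G$ consistent with $\sigma$,

$$
G\text{ is an I-map}\iff G\text{ contains every edge of }H.\tag{6}
$$

If $P=P_G$, then summing out the variables from last to first gives $f_i=P(x_i\mid x_{\Pi_i})$. No predecessor outside $\Pi_i$ affects $f_i$, so $G$ contains $H$. Conversely, suppose that $G$ contains $H$. The predecessors outside $\Pi_i$ can then be changed one at a time without changing $f_i$, so $f_i$ depends only on $x_i$ and $x_{\Pi_i}$. Averaging over those predecessors gives $f_i=P(x_i\mid x_{\Pi_i})$, and hence $P=\prod_if_i=P_G$. This proves (6).

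Adding edges never decreases NCP, so (6) gives $H\in\mathcal G_\sigma^{\min}$. Every other DAG $G$ consistent with $\sigma$ either is not an I-map, or is an I-map that strictly contains $H$ and so has $\lambda(G)=\frac12\dim(G)>\frac12\dim(H)=\lambda(H)$. In both cases, Lemma 2 shows that $H$ scores strictly higher than $G$ with probability tending to one. There are finitely many $G$, so $\Pr(\widehat G_\sigma=H)\to1$. ■

**Proof of Corollary 1** There are finitely many orders, so with probability tending to one, $\widehat G_\sigma\in\mathcal G_\sigma^{\min}$ for all $\sigma$ at once. On this event, $\widehat G_{\sigma'}$ is an I-map CRDAG. Any I-map CRDAG $G$ is consistent with some $\sigma$ that begins with $X_0$, and therefore

$$
\mathrm{NCP}(G)\ge\mathrm{NCP}(\widehat G_\sigma)\ge\mathrm{NCP}(\widehat G_{\sigma'}).\qquad■
$$

**Proof of Proposition 1** Let $X_0=X_1=X_2$ be one fair bit, and take $\sigma=(X_0,X_1,X_2)$. Three I-maps are consistent with $\sigma$. Each has $\Pi_1=\{X_0\}$, and they differ as follows.

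| $\Pi_2$ | NCP | Contribution of $X_2$ to $\lambda$ |
|---|---|---|
| $\{X_1\}$ | 3 | $N'/2$ |
| $\{X_0\}$ | 5 | $N'/2$ |
| $\{X_0,X_1\}$ | 7 | $N'/4$ |

By Lemma 2, $\widehat G_\sigma$ is the complete DAG with probability tending to one. By symmetry, the same holds for the order $(X_0,X_2,X_1)$. The probabilities in Theorem 1 and Corollary 1 therefore tend to zero.

For the second assertion, take two variables, so that the intersection property holds trivially. Let $X_0$ have distribution $(\frac12,\frac12,0)$, let $X_1$ have distribution $(1,0)$, and take $\sigma=(X_0,X_1)$. The empty DAG is an I-map with NCP $2$. Adding $X_0\to X_1$ raises NCP to $5$ but lowers the contribution of $X_1$ to $\lambda$ from $N'/2$ to $N'/3$. By Lemma 2(a), BDeu selects this edge with probability tending to one. ■

**Proof of Theorem 2** If $G$ is not an I-map, the gap of order $N$ in Lemma 2(b) outweighs the penalty, which is $O(\log N)$. If $G$ is an I-map, then $\mathrm{NCP}(G)\ge\mathrm{NCP}(G^*)+1$, and Lemma 2(a) gives

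$$
S_c(G^*,D)-S_c(G,D)\ge\big(c+\lambda(G)-\lambda(G^*)\big)\log N+O_p(1).
$$

By (4) and $q_ir_ia_i=N'$, we have $\lambda(G)\ge0$ and $\lambda(G^*)\le\frac12\dim(G^*)+(n+1)N'$. If $P$ is strictly positive, we also have $\lambda(G^*)-\lambda(G)\le\frac12(\dim(G^*)-d_{\min})$. Under either hypothesis on $c$, the coefficient of $\log N$ is positive, so the difference tends to infinity in probability. ■
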